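# Abs-Normal Forms of Polynomial Size for Piecewise Smooth Functions in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Keywords** Piecewise smoothness, Continuous selection, Abs-normal form, Piecewise linearization, Switching depth, Max-min representation

**Abstract** Successive piecewise linearization requires an objective written in terms of smooth elementals and absolute values. We study how many absolute values a piecewise smooth function needs. Let $f$ be defined on an open subset of $\mathbb R^n$ and be locally a continuous selection of at most $m$ functions with Lipschitz gradients. We show that $f$ has an evaluation procedure with $s=O(n^2m^{n+3})$ absolute values and switching depth $\nu=O(n\log m)$, whose other elementals have locally Lipschitz gradients. No kink qualification is assumed. For fixed $n\ge2$, some selections require $s\nu=\Omega(m^{n-1}/\log m)$, so at logarithmic depth the exponent is optimal up to an additive constant. In contrast, a max-min representation by functions of the same smoothness can need exponentially many terms already for $n=1$. The bounds count absolute values and do not concern the cost of the smooth elementals.

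## 1 Introduction

There are two common ways to describe a piecewise smooth (PS) function. In the theory of Scholtes [17], it is a continuous function that locally takes its value from a finite list of smooth selection functions. Continuous programs with branches are of this kind. In algorithmic piecewise differentiation [10], it is given by a straight-line program whose only nonsmooth elemental is the absolute value. The method LiPsMin of Fiege, Walther and Griewank [9] needs the second description. The number $s$ of absolute values determines the size of its abs-normal forms and the number of constraints in its quadratic subproblems. The scope of the method therefore depends on how large $s$ must be for a function with $m$ selection functions.

For affine selection functions much is known. Every continuous selection is a max-min combination of them [2,15,17] and has an abs-normal form [11]. It is also an integer combination of maxima of at most $n+1$ of them [12,19]. Network representations of size polynomial in $m$ for fixed $n$ are given in [7].

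These arguments rest on the convexity of the regions where the affine functions have a fixed order, and on the polynomial number of such regions. Both properties fail for nonlinear functions, which can realize all $m!$ orders on a line. Under independence conditions on the gradients, the local structure is still governed by the linearization [2,14]. Without them, even piecewise quadratic functions need not be max-min combinations of polynomials, as Lai, Lim and Ren [13] have shown. We know of no published bound on $s$ for general nonlinear selections.

Sect. 2 fixes the notation. In Sect. 3 we prove that $O(n^2m^{n+3})$ absolute values always suffice when the selection functions and the elementals have locally Lipschitz gradients. Exponentially many orders may occur globally, but only polynomially many configurations matter at any one point. Smooth control functions let the same absolute values serve different configurations in different places.

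Sect. 4 contains two lower bounds. The first shows that, for fixed $n\ge 2$, the worst-case number of absolute values is $m^{n+O(1)}$ at logarithmic switching depth and $m^{\Theta(n)}$ at unrestricted depth. The second shows that the max-min form has no polynomial bound in this smoothness class, even in one variable.

## 2 Notation and Background

A function is called *smooth* if it has a locally Lipschitz gradient. We write $[m]=\{1,\dots,m\}$ and $t_+=\max(t,0)$, and we assume $m\ge2$. A continuous function $f$ is a *continuous selection* of $f_1,\dots,f_m$ if $f(x)\in\{f_1(x),\dots,f_m(x)\}$ for all $x$. It is *PS with at most $m$ local pieces* if every point has a neighborhood on which it is a continuous selection of $m$ smooth functions.

As in [9, Tab. 1], an *evaluation procedure* has the form
$$
z_i=\psi_i\big(x,(|z_j|)_{j\prec i}\big),\quad i=1,\dots,s,\qquad f(x)=\psi_{s+1}(x,|z|), \tag{1}
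$$
where $j\prec i$ implies $j<i$. Unless stated otherwise, the $\psi_i$ are smooth near the arguments that occur. The *switching depth* $\nu$ is the largest number of switching variables in a chain $i_1\prec i_2\prec\cdots$, cf. [11]. The maximum and the minimum of two numbers together cost one absolute value. Hence $m$ numbers can be sorted with $O(m\log m)$ absolute values at depth $O(\log m)$, using the sorting network of [1].

We denote the sorted values of the selection functions by $f_{(1)}(x)\le\dots\le f_{(m)}(x)$, and their tangent planes by
$$\ell_i^x(y)=f_i(x)+\nabla f_i(x)^\top(y-x).$$
The letter $T$ always denotes a nonempty proper subset of $[m]$. We call $T$ *separable at $x$* if there is a $y\in\mathbb R^n$ with
$$
\ell_i^x(y)<\ell_j^x(y)\qquad\text{for all } i\in T,\ j\notin T .
$$

We use the following counts [4]. An arrangement of $h$ hyperplanes in $\mathbb R^d$ has at most $\sum_{j=0}^d\binom hj\le h^d+1$ open cells. In general position exactly $\binom{h-1}{d}$ of them are bounded. The first bound also applies to the patterns of signs "$\ge0$" and "$<0$" of $h$ affine functions, as one sees by adding a small positive constant to each function.

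Distinct separable sets give distinct cells of the arrangement of the graphs of $\ell_1^x,\dots,\ell_m^x$ in $\mathbb R^{n+1}$. The cell below all graphs is not among them. Therefore
$$
\#\{T:\ T\text{ is separable at }x\}\le m^{n+1}. \tag{2}
$$
If the differences $\nabla f_i(x)-\nabla f_1(x)$ span a space of dimension at most $r$, the bound improves to $m^{r+1}$.

**Lemma 1** *Let countably many $C^2$ functions on $\mathbb R^n$ have pairwise disjoint compact supports and Hessians of norm at most $\Lambda$. Then their sum has a $\Lambda$-Lipschitz gradient.*

*Proof* Every finite partial sum $\theta$ obeys the same Hessian bound, so both functions $\frac\Lambda2\|\cdot\|^2\pm\theta$ are convex. This property passes to the pointwise limit, and it implies that the limit has a $\Lambda$-Lipschitz gradient [5, Sect. 3.3]. □

## 3 An Evaluation Procedure of Polynomial Size

Until the end of Sect. 3.2, $f$ is a continuous selection on $\mathbb R^n$ of functions $f_1,\dots,f_m$ with $L$-Lipschitz gradients, where $L>0$. Let $N\ge1$ be an integer such that at most $N$ sets of any one cardinality are separable at any one point. By Eq. (2) one may take $N=m^{n+1}$. Put
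$$p=2(n+1)N.$$
We will construct smooth control functions $\theta_{k,a,i}\ge0$ for which the following procedure returns $f(x)$.

**Algorithm 1 (Evaluation without branches)**

1. *Evaluate $f_1,\dots,f_m$ and $\theta_{k,a,i}$ at $x$, for $1\le k<m$, $1\le a\le p$ and $0\le i\le m$.*
2. *Compute $f_{(1)},\dots,f_{(m)}$ by a sorting network.*
3. *For all $k$ and $a$ compute*
$$
t_{k,a}=\min\Big\{\theta_{k,a,0},\ \min_{i\in[m]}\max\{f_{(k+1)}-f_i,\ \theta_{k,a,i}\}\Big\}.
$$
4. *Return* $\displaystyle f_{(m)}-\sum_{k=1}^{m-1}\max_{1\le a\le p}t_{k,a}$.

Steps 2–4 define a positively homogeneous, piecewise linear (PL) function of the values from Step 1. This PL function depends only on $m$ and $p$.

### 3.1 Decomposition into Gaps

For every $T$ define
$$
G_T=\min_{j\notin T}f_j-\max_{i\in T}f_i,\qquad
g_T=\Big(\min_{j\notin T}f_j-\max\big\{f,\max_{i\in T}f_i\big\}\Big)_+ .
$$
Then $0\le g_T\le(G_T)_+$. At a point where $G_T>0$, exactly one of the following holds:
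$$
f\le\max_{i\in T}f_i\ \text{ and }\ g_T=G_T,\qquad\text{or}\qquad f\ge\min_{j\notin T}f_j\ \text{ and }\ g_T=0. \tag{3}
$$
The next lemma is a version of the telescoping formula behind the Choquet integral and the Lovász extension.

**Lemma 2** *If $|T|=k$, then $(G_T)_+=\min_{i\in T}(f_{(k+1)}-f_i)_+$. Moreover,*
$$
f=f_{(m)}-\sum_{k=1}^{m-1}\ \max_{|T|=k}g_T. \tag{4}
$$

*Proof* Fix a point. If $G_T>0$, then $T$ indexes the $k$ smallest values and $G_T=f_{(k+1)}-f_{(k)}$. If $G_T\le0$, at least $k+1$ values are at most $\max_{i\in T}f_i$, so $f_{(k+1)}\le\max_{i\in T}f_i$. This proves the first assertion.

Choose $j$ with $f=f_{(j)}$ at the given point. The $k$-th summand in Eq. (4) equals $f_{(k+1)}-f_{(k)}$ for $k\ge j$ and vanishes for $k<j$. The sum telescopes. □

Eq. (4) contains exponentially many terms, and they still involve $f$. To remove both defects we attach a length scale to each gap:
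$$
\rho_T(x)=\sup_{y\in\mathbb R^n}\Big(\sqrt{g_T(y)/L}-\|x-y\|\Big). \tag{5}
$$

**Lemma 3** *The function $\rho_T$ is finite, nonnegative and $1$-Lipschitz, and $g_T\le L\rho_T^2$. If $\rho_T(x)>0$, then*

*i) $T$ is separable at $x$,*

*ii) $g_T(x)=(G_T(x))_+$.*

*Proof* For $i\in T$ and $j\notin T$, the difference $u=f_j-f_i$ has a $2L$-Lipschitz gradient. With $r=\|x-y\|$ we obtain
$$
g_T(y)\le|u(x)|+\|\nabla u(x)\|r+Lr^2\le L\Big(r+\sqrt{|u(x)|/L}+\frac{\|\nabla u(x)\|}{2L}\Big)^2 .
$$
So $\rho_T$ is a finite supremum of $1$-Lipschitz functions. The choice $y=x$ gives $\rho_T\ge\sqrt{g_T/L}$.

Now let $\rho_T(x)>0$ and choose $y$ with $g_T(y)>Lr^2$. Then $u(y)>Lr^2$ for all the differences $u$ above.

i) Taylor's estimate gives $\ell_j^x(y)-\ell_i^x(y)\ge u(y)-Lr^2>0$.

ii) If $G_T(x)\le0$, both sides vanish. Otherwise $u(x)>0$ for all these $u$. Since $u-L\|\cdot\|^2$ is concave,
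$$
u\big((1-t)x+ty\big)\ge(1-t)u(x)+t\,u(y)-t(1-t)Lr^2>0\qquad(0\le t\le1). \tag{6}
$$
Thus $G_T>0$ on the segment from $x$ to $y$. The alternatives in Eq. (3) split this segment into two disjoint closed sets. The point $y$ satisfies the first alternative because $g_T(y)>0$. By connectedness, so does $x$. □

*Example 1* Let $f(x)=0$ if $x_1>0$ and $x_2>0$, and let $f(x)=x_1x_2$ otherwise. This is a continuous selection of $f_1=0$ and $f_2=x_1x_2$ with $L=1$, but it is no max-min combination of these two functions. For $T=\{1\}$, the gap $G_T$ is positive on two opposite quadrants, whereas $g_T$ is positive only on the first. The scale $\rho_T$ tells them apart: it is positive on the first quadrant and zero on the opposite one.

### 3.2 Construction of the Control Functions

By Lemma 3 i), each point lies in at most $N$ of the sets $\{\rho_T>0\}$ with $|T|=k$. We cover these sets by cubes of side length comparable to $\rho_T$, in the manner of Whitney's decomposition [18, Chap. VI]. To avoid factors exponential in $n$, we use diagonally shifted grids as in [6].

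Put $b=n+2$, $\mu=1/(2n+2)$ and $e=(1,\dots,1)$. For $c=0,\dots,n$, let $\mathcal D_c$ consist of the cubes
$$
Q=\delta\Big(v+\frac{c}{n+1}\,e+[0,1)^n\Big),\qquad v\in\mathbb Z^n,\quad \delta\in\{b^j:j\in\mathbb Z\}.
$$
The *core* of $Q$ is obtained by replacing $[0,1)^n$ with $[\mu,1-\mu]^n$.

**Lemma 4** *Two cubes of the same family $\mathcal D_c$ are nested or disjoint. For every $x$ and every power $\delta$ of $b$, some family contains a cube of side length $\delta$ with $x$ in its core.*

*Proof* We have $bc/(n+1)=c+c/(n+1)$. Hence the grid hyperplanes of $\mathcal D_c$ at scale $b\delta$ are among those at scale $\delta$, which proves the first claim.

For each coordinate $l$, there is at most one $c$ for which $x_l/\delta-c/(n+1)$ has distance less than $\mu$ from $\mathbb Z$. The $n$ coordinates therefore exclude at most $n$ of the $n+1$ values of $c$. □

Let $Q$ be one of these cubes, with side length $\delta$. We call the pair $(T,Q)$ *admissible* if $Q$ contains a point $x$ with
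$$
2\sqrt n\,\delta\le\rho_T(x)<2b\sqrt n\,\delta. \tag{7}
$$

**Lemma 5** *If $(T,Q)$ is admissible, then $\rho_T>0$ on $Q$. For each $k$, the admissible pairs with $|T|=k$ can be divided into $p$ possibly empty classes $\mathcal C_{k,1},\dots,\mathcal C_{k,p}$ such that different pairs in one class have disjoint cubes.*

*Proof* Since $Q$ has diameter $\sqrt n\,\delta$ and $\rho_T$ is $1$-Lipschitz,
$$
\sqrt n\,\delta\le\rho_T<(2b+1)\sqrt n\,\delta\qquad\text{on }Q. \tag{8}
$$
Fix $k$ and $c$, and consider the admissible pairs with $|T|=k$ and $Q\in\mathcal D_c$. Since $2b+1<b^2$, Eq. (8) allows at most two side lengths for a given $T$ at a given point. By Lemma 3 i), at most $N$ sets $T$ occur at that point. So each point lies in the cubes of at most $2N$ pairs.

Order the subsets of $[m]$ linearly. Say that $(T',Q')$ precedes $(T,Q)$ if $Q'\supsetneq Q$, or if $Q'=Q$ and $T'<T$. This relation is transitive, and each pair has fewer than $2N$ predecessors. By Lemma 4, two different pairs with intersecting cubes are comparable, so they have different numbers of predecessors. Classifying the pairs by $c$ and by this number gives $2(n+1)N$ classes. □

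Choose a $C^\infty$ function $\eta:\mathbb R\to[0,1]$ with compact support in $(0,1)$ that equals $1$ on $[\mu,1-\mu]$ and satisfies $|\eta'|=O(n)$ and $|\eta''|=O(n^2)$. For $Q=q+[0,\delta)^n$ set
$$
\theta_Q(x)=4nb^2L\delta^2\prod_{l=1}^n\eta\Big(\frac{x_l-q_l}{\delta}\Big).
$$
The entries of its Hessian are $O(n^5L)$. The Hessian thus has norm at most $\Lambda=Cn^6L$ for an absolute constant $C\ge2$. Define
$$
\theta_{k,a,0}=\sum_{(T,Q)\in\mathcal C_{k,a}}\theta_Q,\qquad
\theta_{k,a,i}=\sum_{(T,Q)\in\mathcal C_{k,a},\ i\notin T}\theta_Q\quad(i\in[m]). \tag{9}
$$
By Lemmas 1 and 5, these functions have $\Lambda$-Lipschitz gradients.

### 3.3 Size Bounds

**Theorem 1** *Let $f$ be a continuous selection on $\mathbb R^n$ of $m$ functions with $L$-Lipschitz gradients. Suppose that at most $N\ge1$ sets of any one cardinality are separable at any one point. With the control functions (9), Algo. 1 returns $f(x)$ for every $x$. It is an evaluation procedure with*
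$$
s\le4(n+1)m^2N+O(m\log m),\qquad \nu=O(\log(nmN)).
$$
*In particular, $s=O(nm^{n+3})$ and $\nu=O(n\log m)$ can always be achieved.*

*Proof* Fix $k$ and $a$. Outside the cubes of $\mathcal C_{k,a}$, all $\theta_{k,a,i}$ vanish and $t_{k,a}=0$. On the cube of a pair $(T,Q)\in\mathcal C_{k,a}$, we have $\theta_{k,a,i}=0$ for $i\in T$ and $\theta_{k,a,i}=\theta_Q$ for all other $i$. Lemma 2, Lemma 5 and Lemma 3 ii) give
$$
t_{k,a}=\min\Big\{\theta_Q,\min_{i\in T}(f_{(k+1)}-f_i)_+\Big\}
=\min\{\theta_Q,(G_T)_+\}=\min\{\theta_Q,g_T\}\quad\text{on }Q. \tag{10}
$$
Consequently $0\le\max_at_{k,a}\le\max_{|T|=k}g_T$ everywhere.

Conversely, suppose $|T|=k$ and $g_T(x)>0$. Then $\rho_T(x)>0$, so some power $\delta$ of $b$ satisfies Eq. (7). By Lemma 4, $x$ lies in the core of a cube $Q$ of this side length. The pair $(T,Q)$ is admissible, and
$$
\theta_Q(x)=4nb^2L\delta^2>L\rho_T(x)^2\ge g_T(x).
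$$
For its class $a$, Eq. (10) yields $t_{k,a}(x)=g_T(x)$. Thus $\max_at_{k,a}=\max_{|T|=k}g_T$, and Eq. (4) shows that the output is $f$.

Each $t_{k,a}$ needs $2m$ binary minima and maxima. Steps 3 and 4 therefore need at most $(m-1)(2m+1)p\le2m^2p$ absolute values. With balanced binary trees their depth is $O(\log m+\log p)$. Adding the sorting network and using Eq. (2) completes the proof. □

The dimension enters exponentially only through $N$. If the gradient differences have rank at most $r$ everywhere, then $s=O(nm^{r+3})$. Neither the rank nor the span has to be constant.

The resulting local models have the following properties.

**Corollary 1** *Under the assumptions of Theorem 1, with $N\le m^{n+1}$, let $f_{PL,x}$ be the piecewise linearization of Algo. 1 according to [9, Eqs. (4)–(8)]. Then*
$$
|f(x+\Delta x)-f_{PL,x}(\Delta x)|\le\tfrac12m\Lambda\|\Delta x\|^2\qquad\text{for all }x,\Delta x,
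$$
*where $\Lambda=Cn^6L$. Given this model and $q>0$, a global minimizer of $f_{PL,x}(\Delta x)+\frac q2\|\Delta x\|^2$ can be found by solving $m^{O(n^2)}$ strictly convex quadratic programs.*

*Proof* The model is obtained by applying Steps 2–4 to the tangent planes of the functions in Step 1. Sorting, minima and maxima are nonexpansive in the maximum norm. Since $\Lambda\ge2L$, each of the $m$ terms in Step 4 has error at most $\frac\Lambda2\|\Delta x\|^2$.

List the affine functions $\ell_i^x$, their pairwise differences and the tangent planes of the control functions. This list has $R=O(nm^{n+3})$ members. Consider the arrangement of hyperplanes on which two members with nonconstant difference agree. On each of its cells, every comparison in Steps 2–4 has a fixed outcome, so the model is affine there. It suffices to minimize over the closures of these at most $R^{2n}+1$ cells. □

In particular, the curvature estimate $\hat q$ of [9, Eq. (22)] never exceeds $m\Lambda$.

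Since the PL part of Algo. 1 does not depend on $f$, local representations can be glued together. Only the local number of pieces then matters.

**Theorem 2** *Let $\Omega\subset\mathbb R^n$ be open, and let $f:\Omega\to\mathbb R$ be PS with at most $m$ local pieces. Then $f$ has an evaluation procedure on all of $\Omega$ with $s=O(n^2m^{n+3})$ and $\nu=O(n\log m)$.*

*Proof* Let $P$ be the PL function of Steps 2–4 for $N=m^{n+1}$. Near a given point, multiply $f$ and its selection functions by a compactly supported $C^\infty$ cutoff that equals $1$ around that point. Theorem 1 applies to the products. So each point has a neighborhood on which $f=P\circ H$ for a smooth map $H$.

By paracompactness and Ostrand's theorem [16], see also [8], every open cover of $\Omega$ has a locally finite open refinement $\mathcal V_0\cup\dots\cup\mathcal V_n$ in which each $\mathcal V_c$ consists of pairwise disjoint sets. Apply this to the neighborhoods above, so that $f=P\circ H_V$ on each member $V$. Let $(\chi_V)$ be a $C^\infty$ partition of unity with $\operatorname{supp}\chi_V\subset V$. Positive homogeneity of $P$ and disjointness give
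$$
f=\sum_V\chi_V\,P(H_V)=\sum_{c=0}^nP\Big(\sum_{V\in\mathcal V_c}\chi_VH_V\Big).
$$
The inner sums are smooth on $\Omega$, and $P$ is evaluated $n+1$ times in parallel. □

*Remark 1* Theorem 2 also holds when both the selection functions and the elementals are only required to be $C^1$. After the cutoff, the gradients have a common modulus of continuity $\omega$, which we take continuous, strictly increasing and unbounded. Put $\varphi(r)=2r\omega(r)$ and replace $\sqrt{g_T/L}$ by $\varphi^{-1}(g_T)$ in Eq. (5). Then $\rho_T$ is finite and compactly supported. By the mean value theorem, the Taylor estimate in Lemma 3 and Eq. (6) hold with $\varphi(r)$ in place of $Lr^2$.

Give $\theta_Q$ the height $\varphi(2b\sqrt n\,\delta)$. Its $C^1$ norm tends to zero with $\delta$, and only finitely many admissible cubes exceed any given size. Hence the sums (9) converge in $C^1$. The remaining arguments are unchanged.

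## 4 Lower Bounds

### 4.1 Arbitrary evaluation procedures

The following construction places many different PL functions along a sequence of points converging to the origin. The matrices of the abs-normal form converge along this sequence. All these PL functions must therefore be produced by varying just $s$ offsets. To count the possibilities, we partition the offset space level by level, as Bartlett, Maiorov and Meir [3] do for the parameters of neural networks.

**Theorem 3** *Let $n\ge2$, $m\ge n+1$ and $K=\big\lceil\binom{m-1}{n}/(m-1)\big\rceil$. There is a continuous selection $f$ on $\mathbb R^n$ of $m$ functions of class $C^\infty$ with Lipschitz gradients that has the following property. Every evaluation procedure for $f$ on a neighborhood of $0$, even with elementals of class $C^1$, satisfies*
$$
s\nu\ge\frac{K}{1+2\log_2K}.
$$

*Proof* *Construction.* Write $x=(u,w)\in\mathbb R^{n-1}\times\mathbb R$. Choose affine functions $\ell_i(u)=a_i^\top u+c_i$, $i\in[m]$, whose graphs are in general position, and put
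$$\Gamma_T=\min_{j\notin T}\ell_j-\max_{i\in T}\ell_i.$$
The graphs have $\binom{m-1}{n}$ bounded cells. Each corresponds to a different $T$ for which $\{\Gamma_T>0\}$ is nonempty and bounded. Hence there is a family $\mathcal T$ of $K$ such sets with a common cardinality $k$. The sets $\{\Gamma_T>0\}$, $T\in\mathcal T$, are pairwise disjoint, and after a translation none contains $0$. Pick a point $u_T$ in each.

For $\mathcal A\subset\mathcal T$ put
$$
F_{\mathcal A}=\ell_{(k+1)}-\sum_{T\in\mathcal A}(\Gamma_T)_+ .
$$
At every point this function equals $\ell_{(k)}$ or $\ell_{(k+1)}$. The vectors
$$
\big(F_{\mathcal A}(u_T)-F_{\mathcal A}(0)\big)_{T\in\mathcal T},\qquad\mathcal A\subset\mathcal T, \tag{11}
$$
are the $2^K$ vertices of a nondegenerate axis-parallel box in $\mathbb R^K$.

Let $\varepsilon\ge0$ be a $C^\infty$ function on $\mathbb R$ that is positive exactly on the intervals $I_j=(2^{-j-1},2^{-j})$, $j\ge1$. Let $(\mathcal A_j)$ list every subset of $\mathcal T$ infinitely often. Define $f_i(u,w)=a_i^\top u+c_i\varepsilon(w)$ and
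$$
f(u,w)=\begin{cases}\varepsilon(w)\,F_{\mathcal A_j}\big(u/\varepsilon(w)\big)&\text{if }w\in I_j,\\ f_{(k+1)}(u,w)&\text{if }\varepsilon(w)=0.\end{cases}
$$
This is a selection of the $f_i$. It is continuous because the functions $(\Gamma_T)_+$ are bounded, so that $|f-f_{(k+1)}|=O(\varepsilon(w))$.

*Reduction to offsets.* Consider a procedure (1) for $f$ near $0$. Let $Z_i$ and $W_{il}$ be the derivatives of $\psi_i$ with respect to $u$ and $|z_l|$, taken at the arguments belonging to $x=0$. Let $Y$ and $J_l$ be those of $\psi_{s+1}$. Note that $W_{il}=0$ unless $l\prec i$.

Put $A(\beta,\zeta)=|\beta+\zeta|-|\beta|$ and $A(\pm\infty,\zeta)=\pm\zeta$. This function is continuous on $[-\infty,\infty]\times\mathbb R$. For $\beta\in[-\infty,\infty]^s$ define recursively
$$
\zeta_i(u;\beta)=Z_iu+\sum_{l\prec i}W_{il}A(\beta_l,\zeta_l),\qquad
F(u;\beta)=Yu+\sum_{l=1}^sJ_lA(\beta_l,\zeta_l). \tag{12}
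$$

Fix $\mathcal A$. Choose $w_j\in I_j$ and put $\varepsilon_j=\varepsilon(w_j)$. Take a subsequence with $\mathcal A_j=\mathcal A$ along which every quotient $z_i(0,w_j)/\varepsilon_j$ has a limit $\beta_i\in[-\infty,\infty]$. For fixed $u$, both $(\varepsilon_ju,w_j)$ and $(0,w_j)$ tend to $0$. Since $C^1$ functions are strictly differentiable, induction on $i$ gives
$$
\frac{z_i(\varepsilon_ju,w_j)-z_i(0,w_j)}{\varepsilon_j}\to\zeta_i(u;\beta),\qquad
\frac{|z_i(\varepsilon_ju,w_j)|-|z_i(0,w_j)|}{\varepsilon_j}\to A(\beta_i,\zeta_i).
$$
The same argument for the output shows that $F_{\mathcal A}(u)-F_{\mathcal A}(0)=F(u;\beta)$.

We have $A(\beta_i,\zeta_i)=\operatorname{sign}(\beta_i)\zeta_i$ whenever $|\beta_i|\ge|\zeta_i|$. Infinite offsets can therefore be replaced by large finite ones without changing Eq. (12) at the points $u_T$. Thus all vectors (11) lie in the image of the single map
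$$
\Phi:\mathbb R^s\to\mathbb R^K,\qquad\Phi(\beta)=\big(F(u_T;\beta)\big)_{T\in\mathcal T}.
$$
In particular, $s\ge1$ and $\nu\ge1$.

*Counting.* The assertion is clear if $s\ge K$, so let $s<K$. The *level* of $i$ is the number of indices in a longest chain ending at $i$. At level $1$, the values $\zeta_i(u_T;\beta)$ do not depend on $\beta$.

Suppose that the $\zeta_i(u_T;\cdot)$ of level $h$ are affine on each part of the current partition of $\mathbb R^s$. Refine each part by the signs of $\beta_i$ and $\beta_i+\zeta_i(u_T;\beta)$, for all $i$ of level $h$ and all $T\in\mathcal T$. These are at most $(K+1)s\le K^2-1$ affine functions, so each part splits into at most $K^{2s}$ parts. On the new parts, all terms $A(\beta_i,\zeta_i)$ up to level $h$ are affine. Hence so are the $\zeta_i(u_T;\cdot)$ of level $h+1$.

After $\nu$ refinements, $\Phi$ is affine on each of at most $K^{2s\nu}$ parts. An affine subspace of dimension at most $s$ contains at most $2^s$ vertices of the box, because its points are determined by at most $s$ coordinates. Therefore $2^K\le2^sK^{2s\nu}$, which gives $K\le s\nu(1+2\log_2K)$. □

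For fixed $n$ we have $K=\Theta(m^{n-1})$. At depth $\nu=O(\log m)$, the worst-case number of absolute values thus lies between $\Omega(m^{n-1}/\log^2m)$ and $O(m^{n+3})$. Since $\nu\le s$, it is $\Omega(m^{(n-1)/2}/\sqrt{\log m})$ at any depth.

### 4.2 Max-min representations

A continuous selection of affine functions has a max-min representation with one term per order region [15], and hence with polynomially many terms in fixed dimension. This does not carry over to smooth selections.

**Theorem 4** *For every $d\ge1$ there is a continuous selection $f$ on $\mathbb R$ of $m=2d+1$ functions with Lipschitz derivatives that has the following property. If, near $0$,*
$$
f=\min_{1\le a\le q}\ \max_{i}h_{a,i}\qquad\text{or}\qquad f=\max_{1\le a\le q}\ \min_ih_{a,i}
$$
*with finitely many smooth functions $h_{a,i}$, then $q\ge2^d=2^{(m-1)/2}$.*

*Proof* Let $0<\epsilon\le1/8$. We call the $2^d$ numbers $\sum_{l=1}^d\beta_l\epsilon^l$, $\beta\in\{0,1\}^d$, *leaves*. A *node of level $l$* is a partial sum $\pi=\sum_{i<l}\beta_i\epsilon^i$, where $1\le l\le d$. The leaves that continue it with $\beta_l=0$ lie in $[\pi,\pi+\epsilon^l/7]$, and those with $\beta_l=1$ lie in $[\pi+\epsilon^l,\pi+8\epsilon^l/7]$. Between these two groups place the tent
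$$
\epsilon^{l-1}\big(\epsilon^l/4-|x-c|\big)_+,\qquad c=\pi+\epsilon^l/2 .
$$
Different tents lie in different gaps between consecutive leaves. Their sum $F_\epsilon$ therefore vanishes at every leaf.

Fix a $C^\infty$ function $\chi$ with compact support in $(-\frac12,\frac12)$ that equals $1$ on $[-\frac14,\frac14]$. Summing over the centers $c$ of level $l$, put
$$
F_{\epsilon,l}^\pm(x)=\sum_c\epsilon^{2l-2}\,\chi(\xi_c)\,(\epsilon/4\pm\xi_c),\qquad\xi_c=\frac{x-c}{\epsilon^{l-1}} .
$$
These centers are at least $\epsilon^{l-1}$ apart, so the summands have disjoint supports. The second derivatives are bounded independently of $\epsilon$. The function $F_\epsilon$ is a continuous selection of $0$ and the $2d$ functions $F_{\epsilon,l}^\pm$, all of which are supported in $(-1,1)$.

With $\lambda_j=2^{-j}$ define
$$
f(x)=\sum_{j\ge8}\lambda_j^2\,F_{1/j}\big(x/\lambda_j-3\big)\quad\text{for }x\ge0,
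$$
and extend $f$ as an odd function. The $j$-th summand is supported in $(2\lambda_j,4\lambda_j)$. Assemble the functions $F^\pm_{1/j,l}$ in the same way. By Lemma 1, $f$ is a continuous selection of $2d+1$ functions with Lipschitz derivatives.

Suppose that $f=\min_{a\le q}U_a$ near $0$, where $U_a=\max_ih_{a,i}$ and $q<2^d$. Let $M$ be a common Lipschitz constant of the derivatives $h_{a,i}'$ near $0$. Take $j$ large and put $\epsilon=1/j$. At each leaf of the $j$-th copy some $U_a$ vanishes, so one $U_a$ vanishes at two leaves.

Let $l$ be the first digit in which these leaves differ. They are at most $2\lambda_j\epsilon^l$ apart, and each $h_{a,i}$ is nonpositive at both. Between them we thus have
$$
U_a\le\tfrac M8\,(2\lambda_j\epsilon^l)^2=\tfrac M2\lambda_j^2\epsilon^{2l}.
$$
The apex of a tent of level $l$ lies between the two leaves, and there $U_a\ge f=\frac14\lambda_j^2\epsilon^{2l-1}$. Hence $M\ge j/2$ for all large $j$, a contradiction. The max-min case follows from $f(x)=-f(-x)$. □

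By Theorem 1, the same function has an evaluation procedure with $O(m^4)$ absolute values.

## 5 Conclusion and Outlook

In fixed dimension, every PS function with at most $m$ local pieces can be written in the form required by LiPsMin with a number of absolute values polynomial in $m$. At logarithmic switching depth, the worst-case exponent lies between $n-1$ and $n+3$. No such bound holds for max-min representations by functions with Lipschitz gradients. The nesting and summation permitted by the abs-normal form can thus save an exponential factor over the max-min form.

Two questions remain open. At unrestricted depth, our bounds place the exponent only between $(n-1)/2$ and $n+3$. Furthermore, the control functions are defined through the supremum in Eq. (5), and we have not bounded the cost of evaluating them. An efficient construction for programs with polynomial branch conditions would allow algorithmic differentiation tools to remove continuous branches automatically.
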